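# Tight Sample Complexity and Mistake Bounds for Strategic Classification under Unknown Ball Manipulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategic classification with a class of $n$ hypotheses, where each agent can move within a ball whose radius is hidden from the learner. When the original feature vector is revealed after the classifier is deployed, Shao, Blum and Montasser bounded the realizable sample complexity between $\Omega(\ln n/\varepsilon)$ and $O(\ln^2 n/\varepsilon)$ at constant confidence. We show that, with randomized output predictors allowed, it equals

$$\Theta\left(\frac{\ln n\cdot\ln\min\{n,1/\varepsilon\}+\ln(1/\delta)}{\varepsilon}\right).$$

We also determine, up to constant factors, the minimax expected number of mistakes at every horizon $T$. For $\ln^2 n\le T\le n$, it is $\Theta(\sqrt{T\ln n})$ when the original feature vector is revealed afterward, and $\Theta(\sqrt{T\ln n\ln T})$ when only the manipulated vector is revealed. In the latter setting, the previous upper bound was the trivial $\min\{T,n-1\}$.

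## 1 Introduction

People who are evaluated by a published classifier may change their features in order to be accepted (Hardt et al., 2016). How far they can go varies from person to person. Two loan applicants with the same record may have very different means of improving its appearance, and the lender cannot see those means. The lender learns how an applicant responded to the rule in force, but not how she would have responded to another rule.

Chapter 2 of the thesis of Shao (2024), based on Shao, Blum and Montasser (2023), formalizes this problem. It asks whether the cost of learning can remain logarithmic in the size $n$ of the hypothesis class. Its main positive answer for a learner who must commit before seeing the agent is Theorem 2.6. That theorem shows that, under ball manipulations with the original feature vector revealed afterward,

$$O\left(\frac{\ln^2 n+\ln(1/\delta)}{\varepsilon}\,\ln\frac1\delta\right)$$

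samples suffice. The only lower bound given there for unrestricted learners in this setting is the non-strategic one, $\Omega(\ln n/\varepsilon)$.

We improve both bounds until they meet. The same methods determine the online mistake rate at every horizon, including the case in which the original feature vector is withheld.

**Related work.** The closest work is that of Shao et al. (2023), and we use several of its ideas. These are the rule for eliminating hypotheses by distance, the deployment of random unions, the output of a union of two hypotheses, and hard instances whose feature vectors encode permutations.

Dong et al. (2018) studied unknown personalized costs for linear classifiers. Ahmadi et al. (2023, 2024) and Cohen et al. (2024) studied manipulation graphs that are known or belong to a known family.

For a known graph with post-manipulation feedback, Hutton, Melrod and Shao (2026) proved expected mistake bounds of $O(\min\{\sqrt{T\ln n},n\})$ and $\Omega(\min\{\sqrt T,n\})$. Their lower bound carries over to our post-manipulation setting by viewing graph neighborhoods as balls of radius one. Their algorithm, following Ahmadi et al. (2023), occasionally deploys a constant classifier to learn the loss of every hypothesis. With hidden radii a constant classifier does not reveal these losses, and Theorem 3 shows that their upper bound is then unattainable.

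We also use the standard second-order analysis of exponential weights (Auer et al., 2002) and Fano's inequality for general events (see Gerchinovitz et al., 2020).

## 2 Model

**Strategic classification.** The learner knows a metric space $(\mathcal X,d)$ and a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ of size $n\ge2$. An agent is a triple $z=(x,r,y)$ consisting of a feature vector, a radius and a label.

For a classifier $f$, let
$$d(x,f)=\min\{d(x,x'):f(x')=+1\},$$
with value $\infty$ if $f$ is all-negative. As in Shao (2024), these minima are assumed to be attained.

If $d(x,f)\le r$, the agent is *accepted* and moves to a nearest positive point $\Delta$. Otherwise she is *rejected* and $\Delta=x$. A mistake is the acceptance of a negative agent or the rejection of a positive one. Our upper bounds hold under any tie-breaking, and our lower bounds hold under any fixed rule that depends only on $(x,f)$.

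The union $h\vee h'$ is positive wherever $h$ or $h'$ is positive. Thus $d(x,h\vee h')=\min\{d(x,h),d(x,h')\}$.

**Interaction.** In round $t$, the learner deploys a possibly random classifier $f_t$, which need not belong to $\mathcal H$. The agent $(x_t,r_t,y_t)$ responds to the realized $f_t$. The learner then sees $y_t$, $\Delta_t$ and whether the agent was accepted.

In the setting $(\perp,(x,\Delta))$ the learner also sees $x_t$ at this point. In the setting $(\perp,\Delta)$ it does not. The radius is never revealed.

**Online learning.** An adversary fixes $h^*\in\mathcal H$ and presents agents on which $h^*$ makes no mistake. Each agent may depend on earlier rounds, but not on the learner's random draws in the current round. We write $\mathrm M_{\perp,(x,\Delta)}(n,T)$ and $\mathrm M_{\perp,\Delta}(n,T)$ for the minimax expected number of mistakes in $T$ rounds, in the worst case over metric spaces and classes of size $n$.

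**PAC learning.** The agents are drawn i.i.d. from a distribution $\mathcal D$. Let $\mathcal L(f)$ be the probability that $f$ makes a mistake, and assume that $\mathcal L(h^*)=0$ for some $h^*\in\mathcal H$. Following Shao (2024), the output may be a randomized predictor $Q$, whose loss is $\mathcal L(Q)=\mathbb E_{f\sim Q}\mathcal L(f)$.

We write $\mathrm{SC}_{\perp,(x,\Delta)}(n,\varepsilon,\delta)$ for the least number of rounds that suffices, for every metric space and class of size $n$, to output a predictor of loss at most $\varepsilon$ with probability at least $1-\delta$ under every such $\mathcal D$.

All constants hidden by asymptotic notation are universal.

## 3 Overview of Results

Throughout, let

$$m=\min\{n,1/\varepsilon\},\qquad \Psi(s)=\sqrt{s\ln(1+n^2/s)},\qquad \lambda=\ln\left(e+\frac{T}{\ln n}\right).$$

| Quantity | Previous lower bound | Previous upper bound | This paper |
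|---|---|---|---|
| $\mathrm M_{\perp,(x,\Delta)}$ | $\min\{\frac{T}{n\ln n},n\}$ | $\min\{\sqrt{T\ln n},n\}$ | $\Theta(\min\{T,\Psi(T)\})$ (Thm 1) |
| $\mathrm{SC}_{\perp,(x,\Delta)}$ | $\frac{\ln n+\ln(1/\delta)}{\varepsilon}$ | $\frac{\ln^2n+\ln(1/\delta)}{\varepsilon}\ln\frac1\delta$ | $\Theta\left(\frac{\ln n\ln m+\ln(1/\delta)}{\varepsilon}\right)$ (Thm 2) |
| $\mathrm M_{\perp,\Delta}$ | $\min\{\sqrt T,n\}$ | $\min\{T,n\}$ | $\Theta(\min\{T,\Psi(\lambda T)\})$ (Thm 3) |

*Table 1. Previous bounds omit constant factors. The lower bound in the second row is classical, and the one in the third row is from Hutton et al. (2026). The others are from Shao (2024, Chapter 2).*

- **Setting $(\perp,(x,\Delta))$.** Theorem 2 is our main result. It shows that the non-strategic rate $\ln n/\varepsilon$ cannot be achieved, even by improper learners. The second factor of $\ln n$ in the earlier bound can be replaced by $\ln m$, and by nothing of smaller order. Theorem 1 closes the online gap, which was polynomial for $T\le n^{2-\Omega(1)}$.
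- **Setting $(\perp,\Delta)$.** Theorem 3 shows that $o(T)$ mistakes are achievable as soon as $T/\ln n\to\infty$. For $\ln^2n\le T\le n$, withholding the original feature vector costs a factor of $\Theta(\sqrt{\ln T})$. An adversary can force $\Omega(n)$ mistakes within order $n^2/\ln n$ rounds, compared with order $n^2$ in the first setting.

All three lower bounds use one finite metric space and i.i.d. agents. They apply to arbitrary randomized and improper learners.

## 4 Ball Manipulations

### 4.1 Setting $(\perp,(x,\Delta))$: The Original Feature Is Revealed Afterward

Both algorithms in this setting maintain a version space $\mathrm{VS}$, initially $\mathcal H$, and update it by the following rule of Shao et al. (2023).

**Elimination rule.** If $f_t$ accepts a negative agent, remove every $h$ with $d(x_t,h)\le d(x_t,f_t)$. If $f_t$ rejects a positive agent, remove every $h$ with $d(x_t,h)\ge d(x_t,f_t)$.

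Every removed hypothesis errs on the current agent, so $h^*$ is never removed.

#### 4.1.1 Online Learning

**Theorem 1.** *For all $n\ge2$ and $T\ge1$,*
$$\mathrm M_{\perp,(x,\Delta)}(n,T)=\Theta\left(\min\left\{T,\sqrt{T\ln(1+n^2/T)}\right\}\right).$$

The upper bound is a sharper analysis of the algorithm MWMR of Shao et al. (2023), which deploys a uniformly random member of $\mathrm{VS}$. The main new content is the lower bound. The proof is in Appendix B.

#### 4.1.2 PAC Learning

**Theorem 2.** *For all $n\ge2$, $\varepsilon\in(0,1/50]$ and $\delta\in(0,1/4]$,*
$$\mathrm{SC}_{\perp,(x,\Delta)}(n,\varepsilon,\delta)=\Theta\left(\frac{\ln n\cdot\ln\min\{n,1/\varepsilon\}+\ln(1/\delta)}{\varepsilon}\right).$$
*The upper bound is achieved by Algorithm 1.*

**Algorithm 1.** Let $L=\lfloor\log_2(4m)\rfloor+1$, $T=\lceil264(L\ln n+\ln(1/\delta))/\varepsilon\rceil$ and $\mathrm{VS}_1=\mathcal H$. For $t=1,\dots,T$:

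1. With probability $1/2$, set $k=1$. Otherwise draw $k$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$.
2. Deploy the union of $k$ independent uniform draws from $\mathrm{VS}_t$.
3. Obtain $\mathrm{VS}_{t+1}$ by the elimination rule.

Output $\bar Q=\frac1T\sum_tQ_t$, where $Q_t$ is the law of $h\vee h'$ for independent uniform $h,h'\in\mathrm{VS}_t$.

Algorithm 1 modifies the learner of Shao et al. by using only $O(\ln m)$ union sizes and by giving size one constant probability. The second change lets us control the exponential moment of order $L$ of the learner's progress. As a result, the factor $L$ multiplies $\ln n$ but not $\ln(1/\delta)$.

For the lower bound, we let a negative agent reach the closest $v$-fraction of the hypotheses with probability about $\beta/v$, over $\Theta(\ln m)$ dyadic scales of $v$. Every scale contributes about $\beta$ to the loss of a wrong hypothesis, so we can take $\beta\approx\varepsilon/\ln m$. A deployed classifier tests the radius at only one distance and yields $O(\beta)$ information about the target. Identifying the target therefore takes about $\ln n/\beta$ rounds.

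A single classifier can be output at almost the same cost.

**Corollary 1.** *For the same parameters, a classifier of the form $h\vee h'$ with loss at most $\varepsilon$ can be found with probability at least $1-\delta$ in*
$$O\left(\frac{\ln n\ln m+\ln(1/\delta)\,\ln^3(e+\ln(1/\delta))}{\varepsilon}\right)$$
*rounds.*

Both proofs are in Appendix C.

### 4.2 Setting $(\perp,\Delta)$: Only the Manipulated Feature Is Revealed

**Theorem 3.** *For all $n\ge2$ and $T\ge1$, with $\lambda=\ln(e+T/\ln n)$,*
$$\mathrm M_{\perp,\Delta}(n,T)=\Theta\left(\min\left\{T,\sqrt{\lambda T\ln\left(1+\frac{n^2}{\lambda T}\right)}\right\}\right).$$

A false positive now hides $x_t$, so the elimination rule is unavailable. Our algorithm learns instead from rejected agents, for whom $\Delta_t=x_t$.

Fix an integer $q\ge2$, and let $\gamma=2^{-q}$ and $\eta=\gamma/3$. Cut $[0,1)$ at the points $2^{-i}$ and $1-2^{-i}$ for $1\le i\le q$. This gives half-open blocks $I_1,\dots,I_{2q}$, listed from left to right. Append the block $I_{2q+1}=[1,1+\gamma)$.

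Let $\ell_j$ be the length of $I_j$, let $j(u)$ be the index of the block containing $u$, and let $\phi_j=\mathbf 1_{I_j}/\ell_j$. Define score functions on $[0,1)$ by $\psi_1=0$, $\psi_2=2\phi_1-2$, and

$$\psi_j=\left(1+\frac{\ell_{j-1}}{\ell_j}\right)\phi_{j-1}-\frac{\ell_{j-1}}{\ell_j}\,\phi_{j-2}-1\qquad(3\le j\le2q+1).$$

**Algorithm 2.** Start with uniform weights $w(h)=1/n$. Until $T$ rounds have passed, compute $A=\{h:w(h)\ge\eta\}$ and take one of the following two steps.

*Audit, if $A\ne\emptyset$.* Deploy each member of $A$ in turn until it errs. Once all have erred, set their weights to zero and renormalize.

*Ordinary round, if $A=\emptyset$.*

1. Deploy the all-negative classifier with probability $\gamma/(1+\gamma)$, and each $h\in\mathcal H$ with probability $w(h)/(1+\gamma)$. If the agent is accepted, end the step.
2. Otherwise $x_t$ is known. Partition $[0,1)$ into consecutive intervals $J_h$ of length $w(h)$, in increasing order of $d(x_t,h)$ with ties broken in a fixed way. Assign $[1,1+\gamma)$ to the all-negative option of step 1.
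3. Draw $u$ uniformly from the interval of the deployed classifier. Set $\xi(v)=\eta\psi_{j(u)}(v)$ if $y_t=-1$, and $\xi(v)=-\mathbf 1[v\ge u]$ if $y_t=+1$.
4. Set $w(h)\leftarrow\int_{J_h}e^{\xi}\big/\int_0^1e^{\xi}$ for every $h$.

The scores are chosen so that the rewards and penalties at a position $v$ cancel when averaged over $u$, apart from boundary effects. Now suppose that a negative agent is accepted by hypotheses of total weight $\alpha$. No update occurs for $u<\alpha$. The target lies to the right of $\alpha$, and the omitted updates would have been penalties for it.

The target therefore gains in proportion to the probability of a false positive, although false positives trigger no update. The proof is in Appendix D.

## 5 Discussion and Open Problems

Hidden radii cost a factor of $\ln\min\{n,1/\varepsilon\}$ in the leading term of the sample complexity, even when the original feature vector is eventually revealed. Withholding that vector costs at most a further factor of order $\sqrt{\ln(eT)}$ in online mistakes. Both costs arise from agents whose reach is spread over many scales.

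Two questions remain. Our confidence term is optimal for randomized output predictors, and we do not know whether the extra factor in Corollary 1 can be removed. Also, our lower bounds use a specially built metric space, and better rates may be possible in particular geometries.

## A Technical Lemmas

### A.1 The rate functions

Let $\Lambda(\eta)=\ln(1+n\eta)/\eta$ and $\eta_s=\Psi(s)/s$.

**Lemma 1.** *The function $\Lambda$ is decreasing. For $\eta,s>0$ and $k\ge1$,*
$$\Lambda(k\eta)\ge\frac{\Lambda(\eta)}k,\qquad \frac n{\Lambda(\eta)}\ge\sqrt{1+n\eta},\qquad \frac{\Psi(s)}2\le\Lambda(\eta_s)\le\Psi(s).$$

*Proof.* Monotonicity and the first inequality hold because $\ln(1+z)$ is concave, increasing and zero at $0$. For the others we use
$$\frac z{1+z}\le\ln(1+z)\le\frac z{\sqrt{1+z}}\qquad(z\ge0).$$
The right-hand bound gives the second inequality.

For the third, put $z=n^2/s$. Then $n\eta_s=\sqrt{z\ln(1+z)}$ lies between $z/\sqrt{1+z}$ and $z$, so $\sqrt{1+z}\le1+n\eta_s\le1+z$. Take logarithms and use $\ln(1+z)/\eta_s=\Psi(s)$. ∎

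### A.2 Progress of the elimination rule

**Lemma 2.** *Suppose that a fraction $p>0$ of $\mathrm{VS}$ errs on the agent $(x,r,y)$. Deploy the union of $k$ independent uniform draws from $\mathrm{VS}$, and let $\nu$ be the fraction of $\mathrm{VS}$ that is removed.*

*(a) If $k=1$, then $\Pr(\nu\ge p/2)\ge p/2$.*

*(b) If $y=-1$ and $1/2<kp\le1$, then $\Pr(\nu\ge p/2)\ge1/11$.*

*Proof.* List the $N$ erring hypotheses by increasing distance from $x$ if $y=-1$, and by decreasing distance if $y=+1$. Call the last $\lceil N/2\rceil$ of them *useful*. Deploying a useful hypothesis removes it and all its predecessors, hence at least $N/2$ hypotheses. This proves (a).

For (b), suppose that one draw is useful and all the others reject the agent. The union is then at the same distance from $x$ as the useful draw, so $\nu\ge p/2$. This event has probability at least $k(p/2)(1-p)^{k-1}\ge1/(4e)\ge1/11$. ∎

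### A.3 A family of hard instances

**The space and the class.** Let $\mathcal X$ consist of points $e_1,\dots,e_n$ and all permutations $\sigma$ of $[n]$. Set $d(\sigma,e_j)=1+\sigma(j)/n$, and put every other pair of distinct points at distance $1$. All nonzero distances lie in $[1,2]$, so $d$ is a metric. Let $h_j$ be positive only at $e_j$, and let $\mathcal H=\{h_1,\dots,h_n\}$.

**The distributions.** A *profile* is a nonincreasing function $g:[0,1]\to[0,1/2]$. Given $g$ and $i\in\{0,1,\dots,n\}$, define $\mathcal D_i$ as follows.

Draw independent uniform variables $U_0,U_1,\dots,U_n,W$ on $[0,1]$ and an independent uniform label $y$. Let $x=\sigma$, where $\sigma(j)$ is the rank of $U_j$ in increasing order among $U=(U_1,\dots,U_n)$. If $y=+1$, set $r=2$. If $y=-1$, set

$$r=1+\frac{|R_i|}{n},\qquad R_i=\{j\in[n]:U_j<U_i\text{ and }W<g(U_j)\}.$$

Since $g$ is nonincreasing, $R_i$ is an initial segment of the ranking. A negative agent therefore reaches $e_j$ exactly when $j\in R_i$. In particular, $h_i$ has zero loss under $\mathcal D_i$ for $i\in[n]$. The distribution $\mathcal D_0$ serves only as a reference.

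Write $\mathcal L_i$ for the loss under $\mathcal D_i$, and put
$$\mu=\frac12\int_0^1g(v)(1-v)\,dv.$$
Direct integration shows that, for $0<\theta\le1$,

$$g(v)=\frac{\beta}{\max\{v,\theta\}}\quad\Longrightarrow\quad\mu=\frac\beta2\left(\ln\frac1\theta+\frac\theta2\right)\ge\frac\beta2\ln\frac1\theta.\tag{1}$$

**The learner's choices.** Call $f$ *degenerate* if it is all-negative or is positive at some permutation. In the second case it accepts every agent, and $\Delta$ is a function of $(x,f)$. A degenerate classifier thus has loss $1/2$ under every $\mathcal D_i$.

Every other classifier is $f_S=\bigvee_{j\in S}h_j$ for a nonempty $S\subseteq[n]$, and it accepts all positive agents. Let $k=|S|$ and $Z=\min_{j\in S}U_j$, and let $j^*$ be the minimizing index. Then $Z$ has density $k(1-v)^{k-1}$, and $j^*$ is uniform on $S$ and independent of $Z$.

Given $U$ and $y=-1$, the acceptance probability under $\mathcal D_i$ is

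$$\pi_i=g(Z)\,\mathbf 1[U_i>Z]\quad(i\in[n]),\qquad \pi_0=g(Z)(1-Z).$$

An accepted agent moves to $e_{j^*}$.

Let $c(f)=\mathcal L_0(f)$, so that $c(f_S)=\frac12\mathbb E\pi_0$. For degenerate $f$, set $a_i(f)=b(f)=0$. Otherwise set

$$a_i(f_S)=\frac{\mathbf 1[i\in S]}{k}\,c(f_S),\qquad b(f_S)=\begin{cases}\mathbb E[Zg(Z)]&\text{in the setting }(\perp,(x,\Delta)),\\ \mathbb E[Zg(Z)\pi_0]&\text{in the setting }(\perp,\Delta).\end{cases}$$

**Lemma 3.** *For every classifier $f$ and every $i\in[n]$:*

*(a) $\mu\le c(f)\le1/2$, and $\mathcal L_i(f)\ge\mu$ unless $f=h_i$;*

*(b) $\mathcal L_i(f)\ge c(f)-a_i(f)$;*

*(c) $\sum_{j=1}^na_j(f)\le\min\{c(f),g(0)/2\}$.*

*Proof.* The claims are immediate for degenerate $f$, so let $f=f_S$. For any $i\in\{0,\dots,n\}$ and $j\in S\setminus\{i\}$, we have $\mathcal L_i(f_S)\ge\mathcal L_i(h_j)=\mu$. Also $c(f_S)\le1/2$, which proves (a).

If $i\notin S$, then $\mathbb E\pi_i=\mathbb E\pi_0$. If $i\in S$, then $\pi_i\ge\pi_0\mathbf 1[j^*\ne i]$, so $\mathbb E\pi_i\ge(1-1/k)\mathbb E\pi_0$. This proves (b).

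Finally, $\sum_ja_j(f_S)=c(f_S)\le g(0)/2$. ∎

From now on, we reveal all of $U$ in every round of the setting $(\perp,(x,\Delta))$, and in every rejection round of the setting $(\perp,\Delta)$. This can only help the learner.

**Lemma 4.** *For every $f$ and $i\in[n]$, the Kullback–Leibler divergence of one round's feedback under $\mathcal D_i$ from that under $\mathcal D_0$ is at most $b(f)+4a_i(f)$.*

*Proof.* The two laws agree if $f$ is degenerate. They also agree conditionally on $y=+1$. For $f=f_S$, the divergence is therefore at most half the $\chi^2$ divergence conditional on $y=-1$.

In the setting $(\perp,(x,\Delta))$, the conditional feedback amounts to $U$ and the acceptance bit. Since $\pi_0\le1/2$,

$$\mathrm{KL}\le\frac12\,\mathbb E\left[\frac{(\pi_i-\pi_0)^2}{\pi_0}+\frac{(\pi_i-\pi_0)^2}{1-\pi_0}\right]\le\mathbb E\,\frac{(\pi_i-\pi_0)^2}{\pi_0},\tag{2}$$

where $0/0=0$. By data processing, (2) also holds in the setting $(\perp,\Delta)$.

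*Case $i\notin S$.* Here $U_i$ is independent of $(Z,j^*)$, so

$$\mathbb E[(\pi_i-\pi_0)^2\mid Z]=g(Z)^2Z(1-Z)=Zg(Z)\pi_0.$$

With (2), this proves the claim in the first setting.

In the second setting, each outcome "accepted at $e_j$" has the same probability under both laws, because $\mathbb E[\pi_i\mid Z,j^*]=\pi_0$. Only rejections contribute to $\chi^2$, and hence

$$\mathrm{KL}\le\frac12\,\mathbb E\,\frac{(\pi_i-\pi_0)^2}{1-\pi_0}\le\mathbb E[Zg(Z)\pi_0].$$

*Case $i\in S$.* Note that
$$\int_0^1g(v)(1-v)^k\,dv=\frac{\mathbb E\pi_0}{k}=2a_i(f).$$
On the event $j^*=i$ we have $\pi_i=0$, so this event contributes $2a_i(f)$ to the right side of (2). If $k\ge2$, the event $j^*\ne i$ contributes

$$\frac{k-1}{k}\,\mathbb E\,\frac{g(Z)Z^2}{1-Z}=(k-1)\int_0^1g(v)\,\frac{v^2}{(1-v)^2}\,(1-v)^k\,dv.$$

The function $g$ is nonincreasing and $v^2/(1-v)^2$ is increasing. Chebyshev's association inequality, applied under the density $(k+1)(1-v)^k$, bounds the last expression by

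$$(k-1)\cdot2a_i(f)\cdot(k+1)\int_0^1v^2(1-v)^{k-2}\,dv=\frac{4a_i(f)}{k}\le2a_i(f).$$

The two contributions sum to at most $4a_i(f)$. ∎

Fix a learner, and let $\mathbf P_i$ be the law of the history under $\mathcal D_i$, including the learner's random seed. The term $a_i$ accounts for testing $h_i$ directly. The next lemma uses the fact that only a few hypotheses can be tested heavily.

**Lemma 5.** *Let $\tau\le T$ be a stopping time, and let $\hat\imath\in[n]$ be determined by the history up to $\tau$. Suppose that on every history*
$$\sum_{t\le\tau}\sum_{i=1}^na_i(f_t)\le B<n-1,\qquad\sum_{t\le\tau}b(f_t)\le K.$$
*Let $E_i$ be the event that $\hat\imath=i$ or $\sum_{t\le\tau}a_i(f_t)\ge1$. Then*
$$\frac1n\sum_{i=1}^n\mathbf P_i(E_i)\le\frac{K+7}{\ln(n/(B+1))}.$$

*Proof.* Let $\tau_i$ be the earlier of $\tau$ and the first time at which the running sum of $a_i(f_t)$ reaches $1$. The history up to $\tau_i$ determines $E_i$. Since $a_i\le1/2$, we have $\sum_{t\le\tau_i}a_i(f_t)\le3/2$.

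By the chain rule and Lemma 4, the divergence of this stopped history under $\mathbf P_i$ from that under $\mathbf P_0$ is at most $K+6$. Data processing gives $\mathrm{kl}(\mathbf P_i(E_i),\mathbf P_0(E_i))\le K+6$, where $\mathrm{kl}$ is the binary divergence.

Let $\bar p$ and $\bar p_0$ be the averages over $i$ of $\mathbf P_i(E_i)$ and $\mathbf P_0(E_i)$. At most $B+1$ of the events $E_i$ occur on any history, so $\bar p_0\le(B+1)/n$. By convexity,
$$K+6\ge\mathrm{kl}(\bar p,\bar p_0)\ge\bar p\ln(1/\bar p_0)-\ln2,$$
which gives the claim. ∎

**Lemma 6.** *In either setting, suppose that a profile satisfies $b(f)\le\rho\,c(f)$ for all $f$, where $\rho>0$. Then the minimax expected number of mistakes is $\Omega(\min\{T\mu,\Lambda(\rho)\})$.*

*Proof.* Let $N=e^{-14}\min\{T\mu,\Lambda(\rho)\}$.

Suppose first that $N<6$. Use instead the profile $g\equiv1/2$, for which $\mu=1/8$. By Lemma 3(a), every classifier satisfies $\mathcal L_1(f)+\mathcal L_2(f)\ge1/8$. The first round alone then forces $1/16\ge N/96$ expected mistakes under $\mathcal D_1$ or $\mathcal D_2$.

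Now let $N\ge6$, and let $\tau$ be the first time at which $\sum_{t\le\tau}c(f_t)\ge N/2$. Lemma 3(a) gives $\tau\le T$ and $\sum_{t\le\tau}c(f_t)\le N/2+1/2\le N-1$.

Apply Lemma 5 with $\hat\imath=1$, $B=N-1$ and $K=\rho N$. We have $K\le e^{-14}\ln(1+n\rho)$, and Lemma 1 gives $n/N\ge e^{14}\sqrt{1+n\rho}$. Therefore

$$\frac1n\sum_i\mathbf P_i(E_i)\le\frac{e^{-14}\ln(1+n\rho)+7}{\frac12\ln(1+n\rho)+14}\le\frac12.$$

Choose $i$ with $\mathbf P_i(E_i)\le1/2$. Outside $E_i$, Lemma 3(b) gives
$$\sum_{t\le\tau}\mathcal L_i(f_t)\ge N/2-1\ge N/3.$$
The expected number of mistakes under $\mathcal D_i$ equals $\mathbb E\sum_{t\le T}\mathcal L_i(f_t)$, which is thus at least $N/6$. ∎

## B Proof of Theorem 1

**Upper bound.** Deploy a uniform member of $\mathrm{VS}_t$ and apply the elimination rule. We show that the expected number of mistakes is at most $T\eta+4\Lambda(\eta)$ for every $\eta>0$. By Lemma 1, the choice $\eta=\eta_T$ then gives $5\Psi(T)$. The bound $T$ is trivial.

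Every mistake removes the deployed hypothesis. If $n\eta<1$, there are thus at most $n\le\Lambda(\eta)/\ln2$ mistakes.

Suppose that $n\eta\ge1$, and call round $t$ *early* if $|\mathrm{VS}_t|>1/\eta$. At most $1/\eta$ mistakes occur after the early rounds.

Let $\nu_t$ be the fraction removed in round $t$, so that $\nu_t\le\ln(|\mathrm{VS}_t|/|\mathrm{VS}_{t+1}|)$. Telescoping over all early rounds except the last gives
$$\sum_{t\text{ early}}\nu_t\le\ln(n\eta)+1.$$

Given the past and the current agent, let $p_t$ be the probability of a mistake. By Lemma 2(a), the conditional mean of $\nu_t$ is at least $p_t^2/4\ge\eta p_t-\eta^2$. The expected total number of mistakes is therefore at most

$$T\eta+\frac{\ln(n\eta)+2}{\eta}\le T\eta+4\Lambda(\eta).$$

**Lower bound.** Let $\eta=\min\{\eta_T,1/2\}$ and $g(v)=\frac12\mathbf 1[v\le\eta]$. Then $\mu\ge\eta/8$. Also $Zg(Z)\le2\eta\pi_0$, so $b(f)\le4\eta\,c(f)$. Finally,

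$$T\mu\ge\tfrac1{16}\min\{T,\Psi(T)\},\qquad\Lambda(4\eta)\ge\tfrac14\Lambda(\eta_T)\ge\tfrac18\Psi(T).$$

Lemma 6 completes the proof. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 The upper bound

Let $\nu_t$ be the fraction of $\mathrm{VS}_t$ removed in round $t$. Condition on the past and on the agent $z_t$. Let $p$ be the fraction of $\mathrm{VS}_t$ that errs on $z_t$, and let $\Gamma$ be the conditional mean of $1-e^{-L\nu_t}$. We claim that

$$\Pr_{f\sim Q_t}(f\text{ errs on }z_t)\le\frac\varepsilon2+132\,\Gamma.\tag{3}$$

The left side equals $p^2$ for a positive agent and is at most $2p$ for a negative agent. Whenever $\nu_t\ge p/2$, concavity gives
$$1-e^{-L\nu_t}\ge(1-e^{-1/2})\min\{1,Lp\}\ge\tfrac13\min\{1,Lp\}.$$
Four cases cover all agents.

- Suppose $y_t=+1$. Since $k=1$ with probability at least $1/2$, Lemma 2(a) gives $\Gamma\ge\frac12\cdot\frac p2\cdot\frac p3=p^2/12$.
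- Suppose $y_t=-1$ and $p\ge1/L$. The same argument gives $\Gamma\ge p/12$.
- Suppose $y_t=-1$ and $\varepsilon/4<p<1/L$. Since also $p\ge1/n$, we have $1/p\le4m$. The power of two $k$ satisfying $1/2<kp\le1$ is therefore chosen with probability at least $1/(2L)$. Lemma 2(b) gives $\Gamma\ge\frac1{2L}\cdot\frac1{11}\cdot\frac{Lp}3=p/66$.
- Suppose $y_t=-1$ and $p\le\varepsilon/4$. Then the left side of (3) is at most $\varepsilon/2$.

This proves (3). Averaging over $z_t$ and using $1-x\le e^{-x}$, we obtain

$$\mathbb E[e^{-L\nu_t}\mid\text{past}]\le\exp\left(-\frac{\mathcal L(Q_t)-\varepsilon/2}{132}\right).$$

Since $Q_t$ is determined by the past, iterating gives

$$\mathbb E\exp\left(\sum_{t=1}^T\left(\frac{\mathcal L(Q_t)-\varepsilon/2}{132}-L\nu_t\right)\right)\le1.$$

The target is never removed, so $\sum_t\nu_t\le\ln n$. By Markov's inequality, with probability at least $1-\delta$,

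$$\mathcal L(\bar Q)=\frac1T\sum_t\mathcal L(Q_t)\le\frac\varepsilon2+\frac{132\,(L\ln n+\ln(1/\delta))}{T}\le\varepsilon.$$

Since $L=O(\ln m)$, the upper bound follows. ∎

### C.2 The lower bound

Consider an $(\varepsilon,\delta)$-learner that uses $T$ rounds on the space and class of Appendix A.3. Let $\hat\imath$ be the index of the hypothesis that receives the most mass from its output, with ties broken in a fixed way.

Suppose that the profile has $\mu\ge3\varepsilon$. By Lemma 3(a), any predictor of loss at most $\varepsilon$ under $\mathcal D_i$ gives $h_i$ mass at least $2/3$. Hence

$$\mathbf P_i(\hat\imath=i)\ge1-\delta\ge3/4\qquad\text{for all }i\in[n].\tag{4}$$

**The confidence term.** Take $g\equiv12\varepsilon$, so that $\mu=3\varepsilon$. Couple the runs under $\mathcal D_1$ and $\mathcal D_2$ by using the same underlying random variables.

With probability $(1-6\varepsilon)^T\ge e^{-7\varepsilon T}$, no round has both $y=-1$ and $W<12\varepsilon$. The two runs are then identical, so one of them returns a wrong index. Thus $2\delta\ge e^{-7\varepsilon T}$. Since $\delta\le1/4$, this gives

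$$T\ge\frac{\ln(1/\delta)}{14\,\varepsilon}.\tag{5}$$

**The leading term.** If $n<e^{57}$, then $\ln n\ln m=O(1)$ and (5) suffices. Assume that $n\ge e^{57}$, so that $m\ge50$. Take

$$\beta=\frac{12\varepsilon}{\ln m},\qquad g(v)=\frac{\beta}{\max\{v,m^{-1/2}\}}.$$

This is a profile, because $g(0)=\beta\sqrt m\le12/(\sqrt m\ln m)<1/2$. By (1), $\mu\ge3\varepsilon$. Also $b(f)\le\beta$ for every $f$.

Suppose that $T\beta\le(\ln n)/8$. By Lemma 3(c), Lemma 5 applies with $\tau=T$, $K=(\ln n)/8$ and $B=\sqrt n\,(\ln n)/16$. Since $B+1\le n^{2/3}$,

$$\frac1n\sum_i\mathbf P_i(\hat\imath=i)\le\frac{(\ln n)/8+7}{(\ln n)/3}=\frac38+\frac{21}{\ln n}<\frac34.$$

This contradicts (4). Hence $T>\ln n\ln m/(96\varepsilon)$, which together with (5) proves Theorem 2. ∎

### C.3 Proof of Corollary 1

We select a classifier from $\bar Q$ by repeated halving, in the style of median elimination (Even-Dar et al., 2002). Grossman and Moshkovitz (2015) showed that selection problems of this kind can be solved at cost nearly linear in $\ln(1/\delta)$. We include a direct argument.

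Run Algorithm 1 with parameters $(\varepsilon/16,\delta/3)$ and condition on its success. By Markov's inequality, a draw from $\bar Q$ has loss at most $\varepsilon/2$ with probability at least $7/8$.

Draw $N=2^K$ candidates, where $N$ is the least power of two that is at least $32\ln(3/\delta)$. By Hoeffding's inequality, at least three quarters of them have loss at most $\varepsilon/2$, except with probability at most $\delta/3$.

Let $N_j=N/2^j$ and $\theta_j=\frac\varepsilon2(1+j/K)$. In phase $j=0,\dots,K-1$, deploy each of the $N_j$ remaining candidates for $\lceil768\cdot2^jK^2/\varepsilon\rceil$ fresh rounds. Keep the half with the fewest mistakes.

Let $\bar\theta_j=(\theta_j+\theta_{j+1})/2$. Call a candidate *misjudged* in phase $j$ if either of the following holds:

- its loss is at most $\theta_j$ and its empirical loss exceeds $\bar\theta_j$;
- its loss exceeds $\theta_{j+1}$ and its empirical loss is at most $\bar\theta_j$.

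Given the earlier phases, these events are independent across candidates. By Chernoff's bound, each has probability at most $\exp(-16\cdot2^j)$. The probability that at least $N_j/8$ candidates are misjudged is therefore at most $2^{N_j}e^{-2N}\le e^{-N}$. Summed over all phases, this is at most $Ke^{-N}\le\delta/3$.

Suppose that at least three quarters of the candidates in phase $j$ have loss at most $\theta_j$, and that fewer than $N_j/8$ are misjudged. More than half then have empirical loss at most $\bar\theta_j$, so all retained candidates do. Consequently, fewer than $N_j/8=N_{j+1}/4$ retained candidates have loss above $\theta_{j+1}$.

By induction, the last candidate has loss at most $\theta_K=\varepsilon$. The phases take $O(NK^3/\varepsilon)$ rounds in total. ∎

## D Proof of Theorem 3

### D.1 The score functions

**Lemma 7.** *For every $j$,*
$$\int_0^1\psi_j=0,\qquad|\psi_j|\le3/\gamma,\qquad\ell_j\int_0^1\psi_j^2\le9.$$
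*Moreover, whenever $0\le\alpha\le v<1$,*
$$\int_\alpha^{1+\gamma}\psi_{j(u)}(v)\,du\ge\alpha-2\gamma.\tag{6}$$

*Proof.* Every block has length at least $\gamma$, and $\ell_1=\ell_2=\gamma$. Adjacent lengths differ by a factor of at most two. These facts give the first two claims, and they give the third for $j\le2$.

For $j\ge3$, since $\psi_j$ has mean zero,

$$\ell_j\int_0^1\psi_j^2\le\ell_j\int_0^1(\psi_j+1)^2=\frac{(\ell_j+\ell_{j-1})^2}{\ell_j\ell_{j-1}}+\frac{\ell_{j-1}^2}{\ell_j\ell_{j-2}}\le\frac92+4.$$

For (6), let $v\in I_i$. The term $\phi_i$ appears only in $\psi_{i+1}$ and, when $i<2q$, in $\psi_{i+2}$. The corresponding blocks lie to the right of $v$, so they are contained in the range of integration. For $i<2q$, the total contribution of $\phi_i$ is

$$\frac{\ell_{i+1}+\ell_i}{\ell_i}-\frac{\ell_{i+1}}{\ell_i}=1.$$

For $i=2q$ the negative term is absent, so the contribution is larger.

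The constant term of $\psi_j$ is at least $-1$, except that it is $-2$ for $j=2$. These terms contribute at least $-(1+\gamma-\alpha)-\gamma$. Adding the two contributions gives (6). ∎

### D.2 One ordinary round

**Lemma 8.** *In an ordinary round, condition on the past and on the agent. Let $p$ be the probability of a mistake, and let $X$ be the change in $\ln w(h^*)$. Then $|X|\le2$ and*
$$\mathbb EX\ge\eta p-21q\eta^2.$$

*Proof.* For the analysis, define the intervals $J_h$ and the point $u$ even when the agent is accepted. Then $u$ is uniform on $[0,1+\gamma)$.

The hypotheses that accept the agent occupy an initial interval $[0,\alpha)$. The agent is therefore rejected exactly when $u\ge\alpha$.

If $u<\alpha$, then $X=0$. If $u\ge\alpha$, Lemma 7 gives $|\xi|\le1$, so $|X|\le2$. In this case Jensen's inequality gives

$$X\ge\frac1{|J_{h^*}|}\int_{J_{h^*}}\xi-\ln\int_0^1e^\xi.\tag{7}$$

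*Negative agent.* Here $J_{h^*}\subseteq[\alpha,1)$ and $p=\alpha/(1+\gamma)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $\psi_j$ has mean zero,
$$\ln\int_0^1e^\xi\le\eta^2\int_0^1\psi_{j(u)}^2.$$
Integrate (7) over $u\in[\alpha,1+\gamma)$ and apply Lemma 7. There are $2q$ nonzero score functions and $\gamma=3\eta$, so

$$(1+\gamma)\,\mathbb EX\ge\eta(\alpha-2\gamma)-18q\eta^2=\eta\alpha-(6+18q)\eta^2.$$

As $q\ge2$, the claim follows.

*Positive agent.* Here $J_{h^*}\subseteq[0,\alpha)$ and $p=(1+\gamma-\alpha)/(1+\gamma)$. For $u\ge\alpha$, the function $\xi$ vanishes on $J_{h^*}$. Thus
$$X=-\ln\big(1-(1-e^{-1})(1-u)_+\big)\ge\frac{(1-u)_+}2.$$
Integrating over $u$ gives

$$(1+\gamma)\,\mathbb EX\ge\frac{(1-\alpha)^2}{4}\ge\eta(1-\alpha)-\eta^2=\eta(1+\gamma-\alpha)-4\eta^2,$$

and the claim follows again. ∎

### D.3 The upper bound

**The total number of mistakes.** We first show that the expected number of mistakes of Algorithm 2 is at most

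$$\Lambda(\eta)+\frac3\eta+21q\eta T.\tag{8}$$

An audit makes at most $|A|\le1/\eta$ mistakes. If $h^*\in A$, the audit never ends. In particular, $w(h^*)$ is always positive. A completed audit makes exactly $|A|$ mistakes and increases $\ln w(h^*)$ by $-\ln(1-w(A))\ge\eta|A|$.

Call a step *early* if $w(h^*)<\eta$ at its start. Every ordinary round is early. A step that is not early is an audit containing $h^*$, so it is the final step and contributes at most $1/\eta$ mistakes.

Give an ordinary round credit $X$. Give an early audit credit equal to $\eta$ times its number of mistakes.

Every early step except the last is completed, and its credit is at most its change in $\ln w(h^*)$. These changes telescope from weight $1/n$ to a weight below $\eta$. The last early step has credit at most $2$. Hence the total credit is always at most $\ln(1+n\eta)+2$.

By Lemma 8, the expected total credit is at least
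$$\eta\,\mathbb E[\text{mistakes in early steps}]-21q\eta^2T.$$
Comparing the two bounds and adding the final audit proves (8).

**Choice of $q$.** Let $s=\lambda T$. No learner makes more than $T$ mistakes, so it suffices to achieve $O(\Psi(s))$.

If $\eta_s>1/12$, then $T\le12\Psi(s)$ and we are done. If $s\ge n^2$, then $\Psi(s)\ge n\sqrt{\ln2}$. In that case, deploying each hypothesis until it errs makes fewer than $n$ mistakes, which suffices.

In the remaining case, choose $q\ge2$ so that $\eta=2^{-q}/3$ lies in $[\eta_s,2\eta_s)$. Since $s<n^2$, Lemma 1 gives

$$\Lambda(\eta)\le\Psi(s),\qquad\frac1\eta\le\frac1{\eta_s}=\frac{\Psi(s)}{\ln(1+n^2/s)}\le\frac{\Psi(s)}{\ln2}.$$

To bound $q$, note that $s/\ln n\le\lambda e^\lambda\le e^{2\lambda}$ and $\eta_s^{-2}=s/\ln(1+n^2/s)$.

- If $s\le n$, then $\eta_s^{-2}\le s/\ln n\le e^{2\lambda}$.
- If $n<s<n^2$, then $\ln n\le\sqrt s$, so $\eta_s^{-2}\le2s\le2(s/\ln n)^2\le2e^{4\lambda}$.

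In both cases $q\le\log_2(1/\eta_s)\le4\lambda$. Therefore $q\eta T\le8s\eta_s=8\Psi(s)$, and (8) is $O(\Psi(s))$. ∎

### D.4 The lower bound

Let $s=\lambda T$ and $\eta=\min\{\eta_s,1/12\}$. Take the profile
$$g(v)=\frac{\eta}{\max\{v,2\eta\}}.$$
Since $Zg(Z)\le\eta$, in the setting $(\perp,\Delta)$ we have $b(f)\le2\eta\,c(f)$. By (1), $\mu\ge\frac\eta2\ln\frac1{2\eta}$.

As $s\ge T\ge1$, we have $\eta_s^2\le\ln(1+n^2)/T\le3(\ln n)/T$. Hence $(2\eta)^{-2}\ge\max\{36,T/(12\ln n)\}$, and so

$$(2\eta)^{-4}\ge\max\left\{36^2,\frac{3T}{\ln n}\right\}\ge e+\frac T{\ln n}.$$

Thus $\ln\frac1{2\eta}\ge\lambda/4$. Together with Lemma 1, this gives

$$T\mu\ge\frac{s\eta}8\ge\frac1{96}\min\{T,\Psi(s)\},\qquad\Lambda(2\eta)\ge\frac12\Lambda(\eta_s)\ge\frac14\Psi(s).$$

Lemma 6 with $\rho=2\eta$ yields $\mathrm M_{\perp,\Delta}(n,T)=\Omega(\min\{T,\Psi(\lambda T)\})$. ∎
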